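# Stretched-Exponential Convergence to the Periodic Regime for Planar Parabolic PDEs with Preisach Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic states of eddy-current problems with hysteresis are usually computed by time stepping over several periods. Since hysteresis memory does not fade, it is unclear how many periods are needed. We answer this question for the scalar quasilinear Dirichlet problem with bounded data of any size and an excitation that is $C^2$ in time. The results cover Preisach densities with locally bounded logarithmic derivative in at most two space dimensions, and Prandtl–Ishlinskii operators in every dimension. The periodic field is unique, and after $n$ periods the field and the memory are within $C\exp(-c\sqrt n)$ of a periodic state. For the implicit Euler method with $K$ steps per period, the bound is $C\exp(-c\max\{\sqrt n,\,n/\log K\})$. It holds uniformly for mass-lumped linear finite elements satisfying a discrete maximum principle. An example on a disc, with a source of any prescribed finite smoothness, attains both rates up to constants for the continuous and time-discrete problems. In particular, exponential convergence fails in general. The main tool is a logarithmic maximal inequality for differences of solutions.

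**Keywords:** Hysteresis, Preisach model, Time-periodic solutions, Convergence rate, Maximal inequality

**MSC Classification:** 47J40, 35B10, 35B40, 65M12, 65M60

## 1 Introduction

Magnetic cores operate under periodic excitation, and quantities such as the loss per cycle refer to the periodic regime. In planar and axisymmetric geometries, the magnetic field satisfies an equation of the form

$$
\frac{\partial}{\partial t}\big[u+\mathcal W(u,\xi^0)\big]+\mathcal A u=f. \tag{1.1}
$$

Here $\mathcal A$ is elliptic, $\mathcal W$ is a Preisach operator with initial memory $\xi^0$, and the source and boundary values are periodic in time [1, 19]. A common way to compute a periodic regime is to step through several periods until the response repeats [6].

The cost of this procedure depends on the work per step and on the number of periods. The first factor has received considerable attention. Xu and Cao [20] showed that each implicit step is a monotone piecewise smooth system whose switching points move with the memory, and they gave a globally convergent smoothing Newton method for it. Their benchmark starts from the virgin state and runs for two periods. A mesh-independent Newton analysis for energy-based hysteresis is given in [5]. On bounded time intervals, the discretization converges [18], and an $O(h+\tau)$ error bound is known for Prandtl–Ishlinskii operators [21].

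Less is known about the second factor. Periodic solutions of parabolic equations with hysteresis were studied by Krejčí [13] and by Kenmochi and Visintin [12], who obtained existence and, in restricted cases, uniqueness. Eleuteri and Krejčí [8] proved convergence to equilibrium for an unforced Preisach problem. Convergence to periodic motion is known for hyperbolic equations with convex hysteresis [14] and for sweeping processes [4, 10]. For nonlinear periodic problems without hysteresis, Egger and Schafelner [7] constructed a solver whose convergence is independent of the discretization. We know of no earlier convergence rate to the periodic regime for (1.1).

The difficulty is that diffusion controls the error in a norm that is integrated in time. The memory records extreme values, attained at times that vary from point to point. With $K$ steps per period, bounding a maximum by a sum gives a contraction factor of only $1-c/K$, which says nothing in the limit. Parabolic smoothing does not readily apply either, because the memory need not have any spatial regularity.

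This paper makes three contributions, under the assumptions of Section 2. In particular, the dimension is at most two unless the operator is of Prandtl–Ishlinskii type, and finite elements are mass-lumped and satisfy a maximum principle.

First, we show that passing from the dissipation to the maximum in time costs only one logarithm (Proposition 4.3). The inequality resembles that of Brezis and Gallouët [2] in form. Its proof uses a nonlinear test function built from the time that the error spends near each of its values.

Second, we prove convergence to a unique periodic field at the rate $\exp(-c\,\Theta_K(n))$, where

$$
\Theta_K(n)=\max\Big\{\sqrt n,\ \frac{n}{\log K}\Big\},\qquad \Theta_\infty(n)=\sqrt n, \tag{1.2}
$$

and $K=\infty$ denotes the continuous problem (Theorems 5.2 and 5.3). Thus $O\big(\log(1/\varepsilon)\min\{\log(1/\varepsilon),\log K\}\big)$ periods suffice for accuracy $\varepsilon$. No convexity of the loops, smallness of the data or bound on the number of switching points is required.

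Third, we show that (1.2) is the exact worst-case order for the continuous and time-discrete planar problems (Theorem 6.1). The example has a source of class $C^m$, for any given $m\ge2$, and the maximum of the field travels along a space-filling curve.

Section 2 fixes the setting. Section 3 constructs a Lyapunov functional, and Section 4 proves the maximal inequality. Sections 5 and 6 contain the upper and lower bounds, and Section 7 concludes. A covering lemma is proved in the appendix.

## 2 Periodically Forced Problems with Hysteresis

### 2.1 The Preisach Operator and Structural Assumptions

Let $\Pi_{r,s}$ be the projection of $\mathbb R$ onto $[s-r,s+r]$. The play with threshold $r>0$ and input $u$ starts from a value $\xi_r^0$ with $|u(0)-\xi^0_r|\le r$. If $u$ is monotone on $[t',t]$, then $\xi_r(t)=\Pi_{r,u(t)}\xi_r(t')$. This rule extends to continuous inputs and is $1$-Lipschitz in the maximum norm [14, 19]. The Preisach operator acts pointwise in space by

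$$
\mathcal W(u,\xi^0)=\int_0^\infty\Gamma_r(\xi_r)\,dr,\qquad \Gamma_r(s)=\int_0^s\omega(r,\sigma)\,d\sigma .
$$

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain.

**Assumption 2.1 (Density).** The function $\omega\ge0$ is measurable, is $C^1$ in $\sigma$, and satisfies $L:=\int_0^\infty\sup_\sigma\omega(r,\sigma)\,dr<\infty$. For every $S>0$ there is $\kappa(S)$ such that $|\partial_\sigma\omega|\le\kappa(S)\,\omega$ for all $r>0$ and $|\sigma|\le S$.

**Assumption 2.2 (Dimension).** Either $N\le2$, or $\omega$ does not depend on $\sigma$. The latter is the Prandtl–Ishlinskii case, in which we take $\kappa=0$.

The factorized Lorentzian density used in [1, 20] satisfies Assumption 2.1.

### 2.2 Weak Formulation

Let $U=L^2(\Omega)$ and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $U$, and $\|\cdot\|_p$ for the $L^p$ norm. The measure may carry a weight bounded above and below by positive constants, as for axisymmetric domains away from the axis. Set

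$$
a(u,v)=\int_\Omega(\mathbf a\nabla u\cdot\nabla v+a_0uv),\qquad a[v]=a(v,v),
$$

where $\mathbf a$ is bounded, symmetric and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. Let $A$ be the associated self-adjoint operator in $U$.

We normalize the period to one and describe the excitation by its static field $g(t)$. This is the solution of $\mathcal Ag(t)=f(t)$ with the prescribed boundary values. For zero boundary values, $g=A^{-1}f$.

**Assumption 2.3 (Data).** The function $g\in C^2(\mathbb R;L^\infty(\Omega))$ is $1$-periodic, $u^0-g(0)\in V$, and $|u^0-\xi_r^0|\le r$. For some $R<\infty$,

$$
\|g\|_{C^2(\mathbb R;L^\infty)}+\|u^0\|_\infty+\|\xi^0\|_{L^\infty(\Omega\times(0,\infty))}+a[u^0-g(0)]\le R .
$$

**Problem 2.1.** Find $u$ with $u(0)=u^0$ and $u-g\in H^1(0,T;U)\cap L^2(0,T;V)$ for all $T>0$, such that $w=\mathcal W(u,\xi^0)$ satisfies

$$
\partial_t(u+w)+A(u-g)=0\qquad\text{for a.e. }t>0 .
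$$

This problem has exactly one solution. Existence follows by time discretization [19, Section IX.1], as recalled in Section 5, and uniqueness is Hilpert's theorem [11], [19, Section IX.2].

### 2.3 Numerical Approximation

Let $K\ge2$, $\tau=1/K$, $t_k=k\tau$ and $g^k=g(t_k)$. For any sequence, write $\delta v^k=v^k-v^{k-1}$.

**Problem 2.2.** For $k\ge1$, find $u^k\in g^k+V$ such that

$$
\delta(u+w)^k+\tau A(u^k-g^k)=0,\qquad \xi_r^k=\Pi_{r,u^k}\xi_r^{k-1},\qquad w^k=\int_0^\infty\Gamma_r(\xi_r^k)\,dr . \tag{2.1}
$$

Each step is strongly monotone and uniquely solvable. We treat two versions together.

In the *time-discrete* version, $U$, $V$ and $A$ are as above. In the *fully discrete* version, $\Omega$ is polyhedral and $V$ is the space of linear finite elements on a shape-regular simplicial mesh, with zero boundary values. Functions, including the data, are then vectors of interior nodal values. Products and $L^p$ norms use nodal quadrature, and $A$ is the inverse lumped mass matrix times the stiffness matrix.

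**Assumption 2.4 (Mesh).** In the fully discrete version, the nodal basis satisfies $a(\psi_i,\psi_j)\le0$ whenever $i\ne j$ and node $i$ is interior.

This holds, for instance, for the Laplacian on nonobtuse meshes.

Assumptions 2.1–2.4 remain in force throughout. Every solution considered starts from data satisfying Assumption 2.3 for some $R$. The positive constants $c,C$ depend only on $\Omega$, the coefficients, $L$, $\kappa$, $R$ and the shape regularity. They never depend on $K$, the mesh size or the time index.

**Lemma 2.1.** *The following hold in both versions.*

1. *If $\Psi:\mathbb R^K\to\mathbb R^K$ is $\Lambda$-Lipschitz in the Euclidean norm and $\Psi(0)=0$, then $z\in V^K$ implies $\Psi(z)\in V^K$ and $\sum_ka[\Psi^k(z)]\le\Lambda^2\sum_ka[z^k]$.*
2. *For $z\in V$ and $s\ge0$, $a(z,(z-s)_+)\ge a[(z-s)_+]$. The operator $A^{-1}$ preserves positivity, and $\phi:=A^{-1}1$ satisfies $0\le\phi\le C$.*
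3. *For $z$ in the domain of $A$, $(Az,\mathbf 1_{z>0})\ge0$ and $(Az,\phi\mathbf 1_{z>0})\ge\|z_+\|_1$.*
4. *For $z\in V$, $\|z\|^2\le Ca[z]$. If $N\le2$, then also $\|z\|_4^2\le C\|z\|\,a[z]^{1/2}$.*

*Proof.* In $H^1_0$, statement 1 and the inequality in 2 follow from the chain rule. For finite elements, the interior stiffness matrix has row sums $s_i\ge0$, and both follow from

$$
a(u,v)=\sum_{i<j}|a(\psi_i,\psi_j)|(u_i-u_j)(v_i-v_j)+\sum_is_iu_iv_i .
$$

The choice $s=0$ gives positivity. Stampacchia's truncation argument gives the bound on $\phi$; see [3] for finite elements.

For finite elements, statement 3 follows by testing the nodal inequality $Az_+\le\mathbf 1_{z>0}Az$ with $1$ and with $\phi$. In $H_0^1$, test $Az$ with $\min\{1,z_+/\varepsilon\}$ and with $\phi\min\{1,z_+/\varepsilon\}$, and let $\varepsilon\to0$. Statement 4 consists of the Poincaré and Ladyzhenskaya inequalities, since nodal and exact $L^p$ norms are uniformly equivalent. ∎

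The indices of the $n$-th period and the corresponding error norm are

$$
\mathcal T_n=\{(n-1)K+1,\dots,nK\},\qquad \|z\|_{(n)}=\Big\|\max_{k\in\mathcal T_n}|z^k|\Big\| .
$$

For Problem 2.1, the maximum is taken over $n-1\le t\le n$. The maximum lies inside the spatial norm, which is what controls the memory.

## 3 Dissipative Structure

### 3.1 Pointwise Inequalities

The value $\xi_r^k$ lies between $\xi_r^{k-1}$ and $u^k$, and $\delta\xi_r^k$ lies between $0$ and $\delta u^k$. Hence

$$
\delta(u+w)^k=\mu^k\delta u^k\qquad\text{with }1\le\mu^k\le1+L . \tag{3.1}
$$

Consider two input sequences $u,v$ with memories $\xi,\eta$, all bounded by $\bar R$. Put $\kappa=\kappa(3\bar R)$ and $p(r)=\omega(r,0)$. By Assumption 2.1, $\omega(r,\sigma)$ is comparable to $p(r)$ for $|\sigma|\le3\bar R$. Define

$$
z=u-v,\qquad y_r=\xi_r-\eta_r,\qquad\theta_r=\Gamma_r(\xi_r)-\Gamma_r(\eta_r),\qquad\beta=z+\int\theta_r\,dr .
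$$

The energy and dissipation densities are

$$
e=\frac{z^2}2+\int\!\!\int_{\eta_r}^{\xi_r}(\sigma-\eta_r)\,\omega(r,\sigma)\,d\sigma\,dr,\qquad
d^k=|\delta z^k|^2+\int p\,|\delta y_r^k|\,|z^k-y_r^{k-1}|\,dr .
$$

Thus $e$ is comparable to $z^2+\int p\,y_r^2\,dr$. Part (c) below is the discrete form of Hilpert's inequality [11]; see also [9].

**Lemma 3.1.** *With constants that may depend on $\bar R$:*

(a) *$y_r^k$ lies between $y_r^{k-1}$ and $z^k$;*

(b) *$(|\delta\xi_r^k|+|\delta\eta_r^k|)\,|z^k-y_r^{k-1}|\le C|\delta y_r^k|$;*

(c) *$\mathbf 1_{z^k>0}\,\delta\beta^k\ge\delta\big(z_++\int(\theta_r)_+\,dr\big)^k$;*

(d) *$z^k\delta\beta^k\ge\delta e^k+c\,d^k-C\kappa\,|\delta v^k|\,(z^k)^2$.*

*Proof.* Fix $r$ and omit it from the notation. If $\delta\xi^k>0$, then $\xi^k=u^k-r$ while $\eta^k\ge v^k-r$, so $y^k\le z^k$. The other signs are analogous, and we obtain

$$
\delta\xi^k(z^k-y^k)\ge0\ge\delta\eta^k(z^k-y^k).
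$$

If $\delta\xi^k\delta\eta^k>0$, this forces $y^k=z^k$. Otherwise $|\delta y^k|=|\delta\xi^k|+|\delta\eta^k|$. Statements (a) and (b) follow in both cases.

Join $(\xi^{k-1},\eta^{k-1})$ to $(\xi^k,\eta^k)$ by a path. In the first case, move the variable with the larger displacement alone until $y=z^k$, and then move both at the same speed. In the second case, use the straight segment. Along the path, $\xi$, $\eta$ and $y$ are monotone, and

$$
\dot\xi(z^k-y)\ge0\ge\dot\eta(z^k-y).
$$

In particular, $\dot\theta(z^k-y)\ge0$. If $p(r)>0$, then $\theta$ has the sign of $y$, so $\mathbf 1_{z^k>0}\dot\theta\ge\mathbf 1_{\theta>0}\dot\theta$. If $p(r)=0$, then $\theta=0$. Integration along the path and the convexity of $z\mapsto z_+$ give (c).

For $e_r=\int_\eta^\xi(\sigma-\eta)\,\omega\,d\sigma$, differentiation gives

$$
z^k\dot\theta-\dot e_r=(z^k-y)\,\omega(\xi)\dot\xi+\big[\Gamma(\eta+y)-\Gamma(\eta+z^k)\big]\dot\eta+\big[\Gamma(\eta+z^k)-\Gamma(\eta)-z^k\omega(\eta)\big]\dot\eta .
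$$

The first two terms are nonnegative, and their sum is at least $cp\,|z^k-y||\dot y|$. The last is bounded in modulus by $C\kappa p\,(z^k)^2|\dot\eta|$. Along the path,

$$
\int|z^k-y||\dot y|\ge\tfrac12|\delta y^k||z^k-y^{k-1}|,\qquad \int|\dot\eta|\le|\delta v^k| .
$$

Integrate in $r$ and add $z^k\delta z^k=\frac12\delta(z^2)^k+\frac12|\delta z^k|^2$ to obtain (d). ∎

### 3.2 Bounds Uniform in Time

The last part of the next lemma is a second-order energy estimate of the type used in [8, 9, 14].

**Lemma 3.2.** *Let $u$ solve Problem 2.2 and set $q^k=\delta u^k/\tau$. For all $k\ge0$,*

$$
\|u^k\|_\infty+\|\xi^k\|_\infty+a[u^k-g^k]+\tau\sum_{j=k+1}^{k+K}\|q^j\|^2\le C . \tag{3.2}
$$

*If $N\le2$, then $\|q^k\|\le C$ for $k\ge K$.*

*Proof.* By (3.1), $\tilde u=u-g$ satisfies

$$
\mu^k\delta\tilde u^k+\tau A\tilde u^k=\tau F^k,\qquad|F^k|\le F_0:=(1+L)R . \tag{3.3}
$$

Let $s=\|\tilde u^0\|_\infty$. Testing with $(\pm\tilde u^k-F_0\phi-s)_+$ gives $|\tilde u^k|\le s+F_0\phi$ by induction. This bounds $u$, and hence $\xi$, by a constant $\bar R$.

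Testing (3.3) with $A\tilde u^k/\mu^k$ gives $\delta a[\tilde u^k]+c\tau\|A\tilde u^k\|^2\le C\tau$. Since $a[\tilde u^k]\le C\|A\tilde u^k\|^2$ and $|q^k|\le|A\tilde u^k|$, estimate (3.2) follows.

Now let $N\le2$ and apply Lemma 3.1 with $v^k=u^{k-1}$. Then $z^k=\tau q^k$, $\beta^k=\tau\mu^kq^k$ and $|y_r^k|\le\tau|q^k|$. Put $\dot g^k=\delta g^k/\tau$. For a sufficiently large constant $C_1$, the quantity

$$
Y^k=\tau^{-2}\int_\Omega e^k-(\mu^kq^k,\dot g^k)+C_1
$$

is comparable to $1+\|q^k\|^2$. For $k\ge2$, we have $\delta\beta^k+\tau^2A(q^k-\dot g^k)=0$. Test this with $(q^k-\dot g^k)/\tau$. Lemma 3.1(d) and $|\delta\dot g^k|\le R\tau$ yield

$$
\delta Y^k+\tau a[q^k-\dot g^k]\le C\tau\|q^{k-1}\|\,(1+\|q^k\|_4^2).
$$

By Lemma 2.1, $\|q^k\|_4^2\le C+C(1+\|q^k\|)\,a[q^k-\dot g^k]^{1/2}$. Young's inequality therefore gives

$$
\delta Y^k\le C\tau(1+\|q^k\|^2)\,Y^{k-1}.
$$

By (3.2), it follows that $Y^k\le CY^j$ for $k\ge K$ and $k-K<j\le k$. Averaging over $j$ and using (3.2) again proves the claim. ∎

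### 3.3 A Lyapunov Functional

The energy $\int e$ need not decrease, because of the last term in Lemma 3.1(d). We compensate with the square of a weighted $L^1$ distance. For two solutions with the same excitation, we have

$$
\delta\beta^k+\tau Az^k=0 . \tag{3.4}
$$

Set

$$
\mathcal M^k=\Big(\phi,\ |z^k|+\int|\theta_r^k|\,dr\Big),\qquad E^k=\int_\Omega e^k+\lambda(\mathcal M^k)^2,\qquad D^k=\int_\Omega d^k+\tau a[z^k].
$$

**Proposition 3.3.** *For $k\ge1$,*

$$
\delta\mathcal M^k+\tau\|z^k\|_1\le0 . \tag{3.5}
$$

*There is a constant $\lambda\ge0$ such that, for $k\ge K$,*

$$
\delta E^k+cD^k\le0,\qquad 0\le E^k\le C\Big(\|z^k\|^2+\int p\,\|y_r^k\|^2\,dr\Big). \tag{3.6}
$$

*Moreover, $u^0\le v^0$ and $\xi^0\le\eta^0$ imply $u^k\le v^k$ for all $k$.*

*Proof.* Test (3.4) with $\phi\mathbf 1_{z^k>0}$ and use Lemmas 2.1 and 3.1(c). Adding the same inequality with $u$ and $v$ exchanged gives (3.5). Testing with $\mathbf 1_{z^k>0}$ gives the comparison statement. The bounds on $E^k$ are immediate.

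Testing (3.4) with $z^k$ gives

$$
\delta\int_\Omega e^k+cD^k\le C\kappa\int_\Omega|\delta v^k|(z^k)^2 .
$$

If $\kappa=0$, take $\lambda=0$. Otherwise $N\le2$, and Lemma 3.2 bounds the right-hand side by $C\tau\|z^k\|_4^2$. By (3.5),

$$
\delta(\mathcal M^2)^k\le-\tau\mathcal M^k\|z^k\|_1\le-c\tau(\phi,|z^k|)^2 .
$$

It therefore suffices to show that, for every $\varepsilon>0$,

$$
\|z\|_4^2\le\varepsilon a[z]+C_\varepsilon(\phi,|z|)^2\qquad(z\in V). \tag{3.7}
$$

Let $\zeta=A^{-1}|z|\ge0$, so that $\|\zeta\|_1=(\phi,|z|)$. Hölder's inequality and Lemma 2.1 give

$$
\|\zeta\|^2\le C\|\zeta\|_1a[\zeta]^{1/2},\qquad a[\zeta]\le\|\zeta\|\|z\|,\qquad\|z\|^2=a(\zeta,|z|)\le a[\zeta]^{1/2}a[z]^{1/2}.
$$

The first two inequalities imply $a[\zeta]^{3/2}\le C\|\zeta\|_1\|z\|^2$. The third then gives $\|z\|^4\le C\|\zeta\|_1a[z]^{3/2}$. Hence $\|z\|_4^2\le C(\phi,|z|)^{1/4}a[z]^{7/8}$, and (3.7) follows from Young's inequality. ∎

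## 4 A Logarithmic Maximal Inequality

We seek a test function for (3.4) whose pairing with $\delta\beta$ controls $\max_k|z^k|^2$. At each point it will depend only on the sequence $(z^k)$, through a Lipschitz map. Lemma 2.1 will then control the elliptic term without any derivative of the memory.

### 4.1 Occupation Measures

For an interval $I$, let $I^*$ be the concentric open interval of twice the length. Let $J\ge1$ be a power of two and $B$ a half-open interval. Denote by $\mathcal I(B)$ the family of half-open intervals $I$ obtained from $B$ by repeated bisection that satisfy $|I|\ge|B|/(8J)$ and $I^*\subset B$. Given a finite measure $\nu$, call $I\in\mathcal I(B)$ *thick* if $16\,\nu(I)>\nu(I^*)$.

**Lemma 4.1.** *Either the lengths of the thick intervals sum to more than $|B|/16$, or $B$ contains an interval $B'$ with $|B'|\ge|B|/4$ and $\nu(B')\le2^{-J}\nu(B)$.*

*Proof.* See Appendix A. ∎

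We apply this with $\nu$ counting the visits of a sequence. The second alternative then says that the sequence crosses $B'$ very quickly.

### 4.2 Construction of the Test Function

**Lemma 4.2.** *Let $J\ge1$ be a power of two. There is a map $\Psi:\mathbb R^K\to\mathbb R^K$, with $\Psi(0)=0$ and Lipschitz constant at most $CJ$, that has the following property.*

*For $0\le k\le K$, let $z^k\in\mathbb R$, let $y_r^k$ be bounded and measurable in $r$, and let $\pi_r^k\ge0$ satisfy $\int\pi_r^k\,dr\le L$. Suppose that $y_r^k$ lies between $y_r^{k-1}$ and $z^k$ for $k\ge1$. Put $\beta^k=z^k+\int\pi_r^ky_r^k\,dr$ and*

$$
H^k=|\delta z^k|^2+\int\Big[\pi_r^k|\delta y_r^k||z^k-y_r^{k-1}|+|\delta\pi_r^k|\big((z^k)^2+(y_r^{k-1})^2\big)\Big]dr .
$$

*Then, with $z=(z^1,\dots,z^K)$ and all sums and maxima taken over $1\le k\le K$,*

$$
2^{-15}\max_k(z_+^k)^2\le\sum_k\Psi^k(z)\,\delta\beta^k+C\sum_k\Big(JH^k+2^{-J}K|\delta z^k|^2+\frac{(z^k)^2}K\Big). \tag{4.1}
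$$

*The constant $C$ depends only on $L$.*

*Proof.* **Step 1: intervals and weights.** Let $N_0=\lceil2^{17}(1+L)\rceil$. Cut each interval $[2^i,2^{i+1})$, $i\in\mathbb Z$, into $N_0$ equal blocks $B$. Give every $I\in\mathcal I(B)$ the weight $\alpha_I=2^i|I|$.

For a fixed $s\in[2^i,2^{i+1})$, all intervals with $s\in I^*$ come from one block, and there are at most two of each length. They satisfy $|I|\le s$. Summing geometric series gives

$$
\sum_{I^*\ni s}\alpha_I\le\frac{4\cdot4^i}{N_0},\qquad\sum_{I^*\ni s}\frac{\alpha_I}{|I|^2}\le\Lambda:=32N_0J . \tag{4.2}
$$

Let $s_I$ be the midpoint of $I$ and define

$$
\Phi_I(s)=\Big(1-\frac{(s-s_I)^2}{|I|^2}\Big)_+^2 .
$$

This $C^{1,1}$ function is positive exactly on $I^*$ and exceeds $1/2$ on $I$. It satisfies $\Phi_I\le1$, $(\Phi_I')^2\le16|I|^{-2}\Phi_I$ and $|\Phi_I''|\le8|I|^{-2}$. Consequently,

$$
\sum_I\alpha_I|\Phi_I''(s)|\le8\Lambda,\qquad\sum_I\alpha_I|\Phi_I'(s)|\le4\Lambda|s|,\qquad\sum_I\alpha_I\Phi_I(s)\le\Lambda s^2 . \tag{4.3}
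$$

Put $S_I=\sum_{j=1}^K\Phi_I(z^j)$, and call $I$ *visited* if $S_I>0$. Each $z$ visits finitely many intervals. Define

$$
P_I^k=\frac1{S_I}\sum_{j=k}^K\Phi_I(z^j)\in[0,1],\qquad\Psi^k(z)=\sum_{I\text{ visited}}\alpha_IP_I^k\,\Phi_I'(z^k).
$$

**Step 2: the Lipschitz bound.** Replace the denominator $S_I$ by $S_I+\varepsilon$, and sum over a fixed finite family of intervals. The resulting map is locally Lipschitz. For $h\in\mathbb R^K$, write $|h|_I^2=\sum_{k:\,z^k\in I^*}(h^k)^2$.

The Euclidean norm of the vector $\Phi_I'(z)$ satisfies $|\Phi_I'(z)|^2\le16|I|^{-2}S_I$. The derivative of $P_I^k$ in the direction $h$ is bounded by $2|\Phi_I'(z)||h|_I/(S_I+\varepsilon)$. Hence, for almost every $z$, the derivative of the vector $(P_I^k\Phi_I'(z^k))_k$ in the direction $h$ is supported on $\{k:z^k\in I^*\}$ and has norm at most

$$
8|I|^{-2}|h|_I+\frac{2|\Phi_I'(z)|^2}{S_I+\varepsilon}|h|_I\le40|I|^{-2}|h|_I .
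$$

By the Cauchy–Schwarz inequality and (4.2), the pairing of the derivative of the weighted sum with any $h'\in\mathbb R^K$ is at most

$$
40\sum_I\alpha_I|I|^{-2}|h|_I|h'|_I\le40\Lambda|h||h'| .
$$

The approximating maps are therefore $40\Lambda$-Lipschitz. So is their pointwise limit $\Psi$.

**Step 3: the pairing with $\delta\beta$.** Set $G_I^k=\Phi_I(z^k)+\int\pi_r^k\Phi_I(y_r^k)\,dr$. We use the product rule $\delta(\pi y)^k=\pi^k\delta y^k+y^{k-1}\delta\pi^k$ and its analogue for $\pi\Phi_I(y)$. Since $y_r^k$ lies between $y_r^{k-1}$ and $z^k$, the mean value theorem gives

$$
\begin{aligned}
|\Phi_I'(z^k)\delta\beta^k-\delta G_I^k|\le{}&|\delta z^k|\,\Big|\int_{z^{k-1}}^{z^k}|\Phi_I''|\Big|+\int\pi_r^k|\delta y_r^k|\,\Big|\int_{y_r^{k-1}}^{z^k}|\Phi_I''|\Big|\,dr\\
&+\int|\delta\pi_r^k|\big(|\Phi_I'(z^k)||y_r^{k-1}|+\Phi_I(y_r^{k-1})\big)\,dr .
\end{aligned}
$$

By (4.3), the sum of these errors with weights $\alpha_I$ is at most $8\Lambda H^k$. For visited $I$, summation by parts and $G_I^j\ge\Phi_I(z^j)$ give

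$$
\sum_kP_I^k\,\delta G_I^k=\frac1{S_I}\sum_j\Phi_I(z^j)\,G_I^j-G_I^0\ge T_I-G_I^0,\qquad T_I:=\frac1{S_I}\sum_j\Phi_I(z^j)^2 .
$$

Let $M=\max_kz_+^k$. We may assume $M>0$, since otherwise $\Psi(z)=0$. A visited interval lies in some $[2^i,2^{i+1})$ with $2^i\le M$. Thus (4.2) implies

$$
\sum_{I\text{ visited}}\alpha_IG_I^0\le(1+L)\frac{4M^2}{N_0}\le2^{-15}M^2 .
$$

Altogether,

$$
\sum_k\Psi^k(z)\,\delta\beta^k\ge\sum_{I\text{ visited}}\alpha_IT_I-2^{-15}M^2-8\Lambda\sum_kH^k . \tag{4.4}
$$

**Step 4: recovering the maximum.** We claim that

$$
2^{-14}M^2\le\sum_{I\text{ visited}}\alpha_IT_I+C(1+2^{-J}K)\sum_k|\delta z^k|^2+\frac CK\sum_k(z^k)^2 . \tag{4.5}
$$

If $z^k>M/4$ for all $1\le k\le K$, the last term suffices. Otherwise choose $i$ with $2^{i+1}\le M<2^{i+2}$. The sequence then takes values on both sides of $[2^i,2^{i+1})$. Apply Lemma 4.1 to each block of this interval, with $\nu(I)=\#\{1\le k\le K:z^k\in I\}$.

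A thick interval is visited and satisfies $T_I\ge\nu(I)/(4\nu(I^*))\ge2^{-6}$. If the first alternative of Lemma 4.1 holds for every block, then

$$
\sum\alpha_IT_I\ge2^{-6}\cdot2^i\cdot\frac{2^i}{16}\ge2^{-14}M^2 .
$$

If not, the sequence crosses an interval $B'$ with $|B'|\ge M/(16N_0)$ and $\nu(B')\le2^{-J}K$. Some crossing takes at most $\nu(B')+1$ steps. The Cauchy–Schwarz inequality gives $|B'|^2\le(1+2^{-J}K)\sum_k|\delta z^k|^2$.

This proves (4.5). Together with (4.4), it yields (4.1). ∎

### 4.3 Application to Two Solutions

**Proposition 4.3 (Maximal inequality).** *Let $z$ be the difference of two solutions of Problem 2.2 with the same excitation. For every $n\ge2$ and every real $J\ge1$,*

$$
\|z\|_{(n)}^2\le CJ\sum_{k\in\mathcal T_n}D^k+C\,2^{-J}K\sum_{k\in\mathcal T_n}\|\delta z^k\|^2 . \tag{4.6}
$$

*Proof.* By rounding up, we may assume that $J$ is a power of two. Apply Lemma 4.2 at each point of space on the $n$-th period, with

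$$
\pi_r^k=\int_0^1\omega(r,\eta_r^k+sy_r^k)\,ds .
$$

Then $\theta_r=\pi_ry_r$, so the two definitions of $\beta$ agree. Integrate (4.1) over $\Omega$. By (3.4) and Lemma 2.1,

$$
\sum_k(\delta\beta^k,\Psi^k(z))=-\tau\sum_ka(z^k,\Psi^k(z))\le CJ\tau\sum_ka[z^k],
$$

and $K^{-1}\|z^k\|^2\le CD^k$. It remains to show that $\int_\Omega H^k\le CD^k$.

Since $\pi_r^k\le Cp(r)$, only the term with $\delta\pi$ needs attention. It vanishes if $\kappa=0$. Otherwise $N\le2$ and $|\delta\pi_r^k|\le Cp(r)(|\delta\xi_r^k|+|\delta\eta_r^k|)$. Use $(y_r^{k-1})^2\le2(z^k)^2+2(z^k-y_r^{k-1})^2$ and Lemma 3.1(b). The integral of this term is then at most

$$
C\int_\Omega d^k+C\big(\|\delta u^k\|+\|\delta v^k\|\big)\|z^k\|_4^2\le CD^k ,
$$

by Lemmas 3.2 and 2.1. This proves (4.6) for $z_+$. Exchanging the two solutions gives it for the negative part. ∎

## 5 Convergence to the Periodic Regime

We compare a solution with its translate by one period:

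$$
z^k=u^{k+K}-u^k,\qquad y_r^k=\xi_r^{k+K}-\xi_r^k . \tag{5.1}
$$

Both sequences satisfy the bounds of Lemma 3.2, so Propositions 3.3 and 4.3 apply. The next lemma is a quantitative form of the classical return-point property.

**Lemma 5.1.** *For the differences (5.1) and $n\ge1$, we have $|y_r^{nK}|\le\max_{k\in\mathcal T_n}|z^k|$ pointwise.*

*Proof.* Fix $r$ and a point of space. Let $\mathcal C_n$ be the composition of the maps $\Pi_{r,u^k}$, $k\in\mathcal T_n$, in chronological order. A composition of projections onto closed intervals is a projection onto a closed interval, possibly a single point. Hence $\mathcal C_n$ is idempotent, and $\mathcal C_n\xi_r^{nK}=\xi_r^{nK}$. It follows that

$$
y_r^{nK}=\mathcal C_{n+1}\xi_r^{nK}-\mathcal C_n\xi_r^{nK}.
$$

Now apply the bound $|\Pi_{r,s}\xi-\Pi_{r,s'}\xi'|\le\max\{|s-s'|,|\xi-\xi'|\}$ at each of the $K$ steps. ∎

To measure the distance to a solution $(u_*,\xi_*)$, put

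$$
X=|u-u_*|+\operatorname*{ess\,sup}_{r>0}|\xi_r-\xi_{*,r}| .
$$

**Theorem 5.2 (Discrete problem).** *Under Assumptions 2.1–2.4, every solution of Problem 2.2 approaches a $K$-periodic solution $(u_*,\xi_*)$, and*

$$
\|X\|_{(n)}\le C\exp\Big(-c\max\Big\{\sqrt n,\frac n{\log K}\Big\}\Big)\qquad(n\ge1).
$$

*The constants are independent of $K$ and the mesh size. All periodic solutions with the same excitation have the same field $u_*$. Their outputs $w_*$ differ only by time-independent functions.*

*Proof.* For the differences (5.1), write $E_n=E^{nK}$ and $Z_n=\|z\|_{(n)}^2$. Lemma 5.1 and (3.6) give $E_n\le CZ_n\le C$.

By (3.2), $K\sum_{\mathcal T_n}\|\delta z^k\|^2\le C$. For $n\ge2$, (3.6) shows that the same sum is at most $CK(E_{n-1}-E_n)$. Thus Proposition 4.3 yields

$$
cE_n\le Z_n\le CJ(E_{n-1}-E_n)+C2^{-J}\min\{1,\,K(E_{n-1}-E_n)\}. \tag{5.2}
$$

First fix $J$ and bound the minimum by one. Then

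$$
E_n-C2^{-J}\le\frac{CJ}{1+CJ}\big(E_{n-1}-C2^{-J}\big).
$$

Iteration gives $E_n\le C(e^{-cn/J}+2^{-J})$, and hence $Z_n\le CJ(e^{-cn/J}+2^{-J})$. For each given $n$, the choice $J=\sqrt n$ shows that $Z_n\le Ce^{-c\sqrt n}$.

Next take $J=\log_2K$ and use the other entry of the minimum. The same iteration gives $Z_n\le C(\log K)e^{-cn/\log K}$. When $\log K\le\sqrt n$, the prefactor $\log K$ is at most $n/\log K$ and can be absorbed. In all cases,

$$
Z_n\le Ce^{-c\,\Theta_K(n)} . \tag{5.3}
$$

By Lemmas 5.1 and 3.1(a), for $n\ge2$ and $k\in\mathcal T_n$,

$$
|y_r^k|\le\max_{j\in\mathcal T_{n-1}\cup\mathcal T_n}|z^j| . \tag{5.4}
$$

Moreover,

$$
\sum_{j\ge n}e^{-c\,\Theta_K(j)}\le e^{-c\,\Theta_K(n)/2}\sum_{j\ge1}e^{-c\sqrt j/2}.
$$

The translates $(u^{k+jK},\xi^{k+jK})$ therefore converge as $j\to\infty$, with the asserted error bound. The limit is periodic and inherits (3.2). It solves (2.1), since the projections are continuous and $A$ is closed.

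For two periodic solutions, summing (3.5) over a period shows that their fields agree. Equation (2.1) then shows that their increments $\delta w_*^k$ agree. ∎

**Theorem 5.3 (Continuous problem).** *Under Assumptions 2.1–2.3, every solution of Problem 2.1 approaches a $1$-periodic solution $(u_*,\xi_*)$, and*

$$
\|X\|_{(n)}\le Ce^{-c\sqrt n}\qquad(n\ge1).
$$

*The field $u_*$ and the rate $\partial_tw_*$ do not depend on the initial field or memory.*

*Proof.* Let $u_K$ and $g_K$ be the piecewise linear interpolants of the time-discrete solution and of $(g^k)$. By (3.2), $u_K-g_K$ is bounded in $H^1(0,T;U)\cap L^\infty(0,T;V)$. This space embeds compactly into $L^2(\Omega;C[0,T])$, on which $\mathcal W$ is continuous. Limits therefore solve Problem 2.1 [19, Section IX.1]. By uniqueness, $u_K\to u$ in $L^2(\Omega;C[0,T])$. The plays converge in the same sense, uniformly in $r$.

Thus (5.3) and (5.4) pass to the limit with the rate $e^{-c\sqrt n}$. As before, the translates of $(u,\xi)$ converge to a periodic limit at this rate. The bounds (3.2) persist, so the limit is a solution.

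Finally, summing (3.5) and letting $K\to\infty$ gives $\int_0^\infty\|u-v\|_1\,dt<\infty$ for any two solutions. Two periodic fields must therefore coincide, and the equation determines $\partial_tw_*$. ∎

**Remark 5.1.** In the terminology of [20], the level function at step $k$ is $s\mapsto\int\Gamma_r(\Pi_{r,s}\xi_r^{k-1})\,dr$. It differs from that of the periodic solution by at most $LX^{k-1}$, uniformly in $s$. Theorem 5.2 thus also describes how fast the evolving nonlinear systems become periodic.

In practice, each system is solved only to a tolerance. The resulting errors in the field stay bounded over arbitrarily long simulations.

**Corollary 5.4 (Inexact solves).** *Under Assumptions 2.1–2.4, let $\hat u$ satisfy (2.1) with the right-hand side $0$ replaced by $\tau\rho^k$, where $\|\rho^k\|_\infty\le\varepsilon\le1/2$. Then, for $k\in\mathcal T_n$,*

$$
\|\hat u^k-u_*^k\|_1\le Ce^{-c\,\Theta_K(n)}+C\varepsilon\log^2(1/\varepsilon).
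$$

*Proof.* The residual increases $F_0$ in (3.3) by at most one, so (3.2) holds for $\hat u$. Its states at the ends of periods therefore satisfy Assumption 2.3 with a common bound. Let $c$ be the corresponding constant in Theorem 5.2, and put $n'=\min\{n,\lceil c^{-2}\log^2(1/\varepsilon)\rceil\}$.

Let $v$ be the exact solution started from the state of $\hat u$ at step $(n-n')K$. Test the equation for $z=\hat u-v$ with $\operatorname{sign}z$. Lemmas 2.1 and 3.1(c) give $\|z^k\|_1\le Cn'\varepsilon$. Theorem 5.2 gives $\|v^k-u_*^k\|_1\le Ce^{-c\,\Theta_K(n')}$. Adding the two bounds proves the claim. ∎

## 6 Sharpness of the Rates

Let $\Omega$ be the disc $\{|x|<2\}\subset\mathbb R^2$ and $A=-\Delta$, so that $\phi=1-|x|^2/4$. Take zero boundary values, the virgin state $u^0=0$, $\xi^0=0$, and the Prandtl–Ishlinskii density $\omega(r,\sigma)=\mathbf 1_{[1,2]}(r)$.

**Theorem 6.1 (Lower bound).** *For every integer $m\ge2$, there are a $1$-periodic source $f\in C^m(\overline\Omega\times\mathbb R)$ with $1\le f\le2$ and positive constants $c,C,K_0$ with the following property. For the time-discrete problem with $K\ge K_0$, and for the continuous problem $(K=\infty)$,*

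$$
\|u-u_*\|_{(n)}\ge c\,e^{-C\,\Theta_K(n)}\qquad(n\ge1).
$$

*For the continuous problem, also $\int_n^\infty\|u-u_*\|_1\,dt\ge c\,e^{-C\sqrt n}$.*

The second estimate shows that the slow decay is also visible in a much weaker norm. Constants in this section may depend on $m$.

The idea is to let the memory grow only near the graph of a space-filling curve. This graph has parabolic dimension two, the critical dimension for heat potentials in the plane (cf. [17]). Each increase of the memory lowers the field at the points visited next, and every dyadic scale contributes equally to this effect.

### 6.1 The Source

Let $Q=[-\frac12,\frac12]^2$, and let $\chi:\mathbb R\to Q$ be Moore's closed version of the Hilbert curve, with period one [15, Chapter 2]. For each $l\ge1$, it maps the $4^l$ intervals $[i4^{-l},(i+1)4^{-l}]$ of a period onto the $4^l$ distinct closed dyadic subsquares of side $2^{-l}$. In particular, $\chi$ is Hölder continuous with exponent $1/2$.

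Let $\Sigma=\{(\chi(t),t):t\in\mathbb R\}$. Choose a function $\rho\in C^{m+2}(\overline\Omega\times\mathbb R)$ that is $1$-periodic in time and comparable to $\operatorname{dist}(\cdot,\Sigma)^{m+3}$. One may take a power of the regularized distance [16, Chapter VI, Theorem 2] and periodize it with a partition of unity in time. Define

$$
v=\tfrac32\,\phi\,(1-\varepsilon_0\rho),\qquad f=\partial_tv-\Delta v .
$$

Fix $\varepsilon_0>0$ so small that $1\le f\le2$. Then $g=A^{-1}f$ satisfies Assumption 2.3. Since $\chi$ fills $Q$,

$$
\max_tv(x,t)=\tfrac32\phi(x)\ge\tfrac{21}{16}\qquad(x\in Q). \tag{6.1}
$$

Let $\mathcal R=(1+\tau A)^{-1}$, and let $\mathcal G_i\ge0$ be the integral kernel of $\mathcal R^i$ for $i\ge1$. Set $\mathcal G_i=0$ for $i\le0$. For each fixed $C'$,

$$
\mathcal G_i(x,x')\ge\frac c{i\tau}\qquad\text{if }x,x'\in Q,\quad0<i\tau\le1,\quad|x-x'|^2\le C'i\tau . \tag{6.2}
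$$

Indeed, $\mathcal R^i$ is the average of $e^{-tA}$ over a gamma distribution with shape $i$ and mean $i\tau$. Its mass on $[i\tau/2,2i\tau]$ is bounded below uniformly in $i$. The Dirichlet heat kernel is at least $ct^{-1}e^{-C|x-x'|^2/t}$ for $x,x'\in Q$ and $0<t\le2$ [22]. These two facts give (6.2).

### 6.2 Proof of Theorem 6.1

We first consider finite $K$.

**Step 1: the memory only increases.** The maximum principle for $\mu^k\delta u^k+\tau Au^k=\tau f^k$ gives $0\le u^k\le2\phi\le2$. Put $\bar u^k=\max_{j\le k}u^j$. For $r\ge1$, we have $(\bar u^{k-1}-r)_+\le1\le u^k+r$. By induction, $\xi_r^k=(\bar u^k-r)_+$ for these $r$. Hence

$$
w^k=\tfrac12(\bar u^k-1)_+^2
$$

is nondecreasing in $k$, and its periodic limit $w_*$ is constant in time.

It follows that $u_*$ is the periodic solution of the linear scheme, namely $u_*^k=\tau\sum_{i\ge1}\mathcal R^if^{k-i+1}$. The sequence $v(t_k)$ solves this scheme with an $O(\tau)$ perturbation of $f$. Since $\tau\sum_{i\ge1}\mathcal R^i1=\phi$, we obtain

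$$
u_*^k\ge\phi,\qquad\|u_*^k-v(t_k)\|_\infty\le C\tau . \tag{6.3}
$$

The error $z=u_*-u$ satisfies $\delta z^k+\tau Az^k=\delta w^k$, so

$$
z^k=\mathcal R^ku_*^0+\sum_{j=1}^k\mathcal R^{k-j+1}\delta w^j . \tag{6.4}
$$

All terms on the right are nonnegative.

The state at step $K$ is nonnegative, so Proposition 3.3 gives $u^{k+K}\ge u^k$. Thus $\bar u^{nK}(x)$ is attained in $\mathcal T_n$. Let $k_n(x)$ be the first such index in $\mathcal T_n$. Define

$$
M=\max_ku_*^k,\qquad\gamma_n=M-\bar u^{nK}.
$$

The gaps $\gamma_n$ are nonincreasing in $n$, and

$$
\gamma_n=(M-u_*^{k_n})+z^{k_n},\qquad0\le\gamma_n\le\max_{k\in\mathcal T_n}z^k . \tag{6.5}
$$

**Step 2: localization near the curve.** Theorem 5.2 gives $\|\gamma_n\|\le Ce^{-c\sqrt n}$. By Lemma 3.2, $\|Au^k\|\le C$ for $k\ge K$, and the same holds for $u_*^k$. These functions are therefore bounded in $H^2(\Omega)\subset C^{1/2}(\overline\Omega)$. Hence $\gamma_n$ is bounded in $C^{1/2}(\overline\Omega)$ for $n\ge2$, and

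$$
\|\gamma_n\|_\infty\le C\|\gamma_n\|^{1/3}\le Ce^{-c\sqrt n}.
$$

Fix $n\ge3$. Call a pair $(x,k)$ with $x\in Q$ *critical* if $M(x)-u_*^k(x)\le\gamma_{n-1}(x)$. By (6.5), the pairs $(x,k_n(x))$ and $(x,k_{n+1}(x))$ are critical. So is every pair $(x',j)\in Q\times\mathcal T_n$ with $\delta w^j(x')>0$, because there $u_*^j\ge u^j>\bar u^{(n-1)K}$.

At a critical pair, (6.1) and (6.3) give $\rho(x,t_k)\le C(\tau+e^{-c\sqrt n})$. The Hölder continuity of $\chi$ then implies

$$
|x-\chi(t_k)|\le C\big(\tau+e^{-c\sqrt n}\big)^{1/(2m+6)} .
$$

Choose $n_0$ and $K_0$ large. For $n\ge n_0$ and $K\ge K_0$, there is then a positive integer $J_n\ge c\min\{\sqrt n,\log K\}$ such that

$$
\tau\le4^{-J_n},\qquad|x-\chi(t_k)|<2^{-J_n-2}\quad\text{at all critical pairs}. \tag{6.6}
$$

We may also assume that $\bar u^{(n-1)K}\ge9/8$ on $Q$.

**Step 3: each scale contributes.** Let $(x',j)$ be critical with $j\in\mathcal T_n$. We show that

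$$
\sum_{n'=n}^{n+1}\int_Q\mathcal G_{k_{n'}(x)-j+1}(x,x')\,dx\ge cJ_n . \tag{6.7}
$$

For each $1\le l\le J_n$, choose an interval

$$
I_l=[i4^{-l},(i+1)4^{-l}]\subset[t_j+4^{-l},\,t_j+3\cdot4^{-l}],\qquad i\in\mathbb Z .
$$

These intervals are disjoint and lie in $(t_j,t_j+1)$. The squares $\chi(I_l)$ therefore have disjoint interiors. Let $Q_l$ be the square concentric with $\chi(I_l)$ and of half its side length.

There is $n'\in\{n,n+1\}$ with $I_l\subset[n'-1,n']$. Take $x\in Q_l$ and $k=k_{n'}(x)$. By (6.6), $\chi(t_k)$ lies in the interior of $\chi(I_l)$. No other square of that generation meets this interior, so $t_k$ lies in the interior of $I_l$ modulo one. Since $t_k\in(n'-1,n']$, we have $t_k\in I_l$. Thus

$$
4^{-l}\le(k-j+1)\tau\le4^{1-l},\qquad|x-x'|\le C2^{-l}.
$$

By (6.2), the corresponding kernel is at least $c4^l$ on $Q_l$. As $|Q_l|=4^{-l-1}$, summation over $l$ proves (6.7).

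**Step 4: the recursion.** Let $\bar\gamma_n=\int_Q\gamma_n$. Combining (6.5), (6.4) and (6.7), we obtain

$$
2\bar\gamma_n\ge\int_Q\big(z^{k_n}+z^{k_{n+1}}\big)\ge cJ_n\int_Q\big(w^{nK}-w^{(n-1)K}\big)\ge\frac{cJ_n}8(\bar\gamma_{n-1}-\bar\gamma_n).
$$

The last inequality uses $\bar u^{(n-1)K}\ge9/8$. Hence $\bar\gamma_n\ge e^{-C/J_n}\bar\gamma_{n-1}$.

Let $(\lambda_1,\phi_1)$ be the first eigenpair of $A$, with $\phi_1>0$. By (6.3) and (6.4), $z^k\ge\mathcal R^k\phi\ge ce^{-\lambda_1t_k}\phi_1$. So $\bar\gamma_{n_0}\ge c$, uniformly in $K$. Since $\sum_{j=n_0}^n1/J_j\le C(\sqrt n+n/\log K)$, we conclude that

$$
\|z\|_{(n)}\ge\bar\gamma_n\ge c\,e^{-C\,\Theta_K(n)} .
$$

For $n<n_0$, this follows from $\bar\gamma_n\ge\bar\gamma_{n_0}$.

Testing the equation for $z$ with $\phi$ and summing also gives, for $n\ge n_0$,

$$
\tau\sum_{k>nK}\|z^k\|_1=(\phi,\ z^{nK}+w_*-w^{nK})\ge c\,\bar\gamma_n .
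$$

The left-hand side is only larger for smaller $n$.

Finally, let $K\to\infty$. The discrete solutions converge as in Theorem 5.3, and their periodic fields converge to $v$ by (6.3). The uniform upper bound in Theorem 5.2 shows that $v$ is the continuous periodic field. It also controls the tails of the time integrals. Both lower bounds therefore pass to the limit. ∎

## 7 Conclusions

Under Assumptions 2.1–2.3, periodic excitation drives the field to a unique periodic regime, although the memory may retain part of its initial state forever. In the plane, the worst-case error after $n$ periods is $\exp(-c\sqrt n)$, up to the values of the constants. With $K$ implicit steps per period, the decay becomes geometric after about $\log^2K$ periods, with a worst-case factor of the form $1-c/\log K$. The upper bounds hold uniformly for mass-lumped elements under Assumption 2.4.

Several cases remain open. Our proof does not cover general Preisach densities in three dimensions, where it lacks the bound on the time derivative in Lemma 3.2. It does not cover the consistent mass matrix used for the linear term in [20]. The slow example uses a specially designed source, and it leaves open whether convergence is exponential for a lamination under sinusoidal boundary excitation.

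## Appendix A: Proof of Lemma 4.1

Rescale so that $B=[0,1)$, and put $\ell=1/(8J)$. Write $3I$ and $7I$ for the closed concentric dilates of $I$. Suppose that the lengths of the thick intervals sum to at most $1/16$.

There are $8J+1$ grid points $0,\ell,\dots,1$. Each $7I$ contains at most $7|I|/\ell+1\le8|I|/\ell$ of them. The dilates $7I$ of the thick intervals therefore cover at most $4J$ grid points. Choose uncovered grid points $x_0<\dots<x_{4J}$.

Let $x<x'$ be two of them. Consider the maximal dyadic intervals $I$ with $|I|\ge\ell$ and $3I\subset[x,x']$. They belong to $\mathcal I(B)$ and cover $[x+\ell,x'-\ell)$. The triple of the parent of such an $I$ lies in $7I$ but not in $[x,x']$. Hence $7I$ contains $x$ or $x'$, and $I$ is not thick.

If $s\in I^*$ for one of these intervals, then

$$
\tfrac12|I|<\operatorname{dist}(s,\{x,x'\})<\tfrac92|I| .
$$

For a given $s$, this allows at most four dyadic lengths, with at most two intervals of each. So each point lies in at most eight of the sets $I^*$, and

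$$
\nu([x+\ell,x'-\ell))\le\sum_I\nu(I)\le\frac1{16}\sum_I\nu(I^*)\le\frac12\,\nu([x,x')).
$$

Apply this to the pairs $(x_i,x_{4J-i})$ for $i=0,\dots,J-1$. The interval $B'=[x_J,x_{3J})$ then satisfies $\nu(B')\le2^{-J}\nu(B)$ and $|B'|\ge2J\ell=1/4$. ∎
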